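# $n$ Unrelaxable Linear Constraints Attain the Worst-Case Noise Exponent $5/8$ in Derivative-Free Optimization with a Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much bounded noise a derivative-free method can tolerate in the worst case when it uses polynomially many evaluations, all of them feasible. Suppose that the objective on $\mathbb R^n$ has an $L$-Lipschitz Hessian, and that the criticality measure over a trust region of radius $\Delta$ must be reduced to a small constant multiple of $L\Delta^2$. With bound constraints, or with relaxable constraints, noise of order $n^{-1/2}L\Delta^3$ can be tolerated. We give a randomized feasible method that tolerates noise of order $n^{-5/8}L\Delta^3$ on every closed convex set. We then prove that the exponent $5/8$ is optimal, even for strongly convex objectives and regions defined by just $n$ linearly independent inequalities. When the $p$-th derivative is Lipschitz and $p\ge2$, the optimal exponent is $\frac12+\frac1{4p}$. For $p=1$, we show that $n$ inequalities force an exponent of at least $2/3$. The hard regions are built from locally testable polynomial codes.

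## 1 Introduction

In derivative-free optimization (DFO), the objective is known only through its values, which usually come from a simulation. The simulation has limited accuracy, and it may not run at all on inputs that violate the constraints. Such constraints are called *unrelaxable* [2]. This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad Ax\le b, \tag{1}$$

where $A$ and $b$ are known, and $f$ can be evaluated only at feasible points, with an error of at most $\delta$.

Hallock and Billups [1] study (1) for exactly evaluated objectives with a Lipschitz Hessian. They observe that bound constraints interfere little with the choice of sample points, whereas general linear constraints can leave only a narrow region to sample. They respond by sampling within a feasible ellipsoid, and their error bounds depend on its condition number. They also test sampling over the whole polyhedral trust region, which performs better but comes without error bounds.

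This raises a basic question. Are unrelaxable linear constraints inherently harder than bounds, or can a better choice of sample points remove the difference? With exact values, narrow regions are not an obstacle [3, 4]. We show that with inexact values the difference is inherent, and we find its exponent.

Suppose that the Hessian is $L$-Lipschitz. On a trust region of radius $\Delta$, the natural accuracy for a model gradient is of order $L\Delta^2$. Under bound constraints, this accuracy is attainable with polynomially many evaluations when $\delta$ is of order $n^{-1/2}L\Delta^3$. Our two main results are as follows.

- On every closed convex region, it is attainable in expectation from $O(n^3)$ feasible evaluations when $\delta$ is of order $n^{-5/8}L\Delta^3$. No condition number appears.
- For every $\epsilon>0$ and every polynomial budget, there are regions with $n$ linear constraints on which noise $n^{-5/8+\epsilon}L\Delta^3$ prevents every feasible method from reducing the criticality measure below a fixed multiple of $L\Delta^2$, once $n$ is large.

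The hard regions are affine images of the nonnegative orthant, under maps with condition number $O(n^{3/2})$. Thus a linear change of variables can turn bound constraints into a region with the worst noise exponent of any convex set. On the same instances, a method that may evaluate infeasible points succeeds with $O(n^3)$ evaluations.

The main difficulty is that the lower bound uses so few constraints. It needs a region with more nearly orthogonal feasible directions than the method can try, and with little else that the method can use. We obtain one by describing, with few linear equations, the locally consistent distributions on low-degree polynomials over a finite field.

Section 4 states the results for every order of smoothness. Sections 5 and 6 present and analyze the algorithm. Section 7 proves the lower bound.

## 2 Notation

The $k$-th iterate is $x^{(k)}$, the feasible region is $\mathcal F$, and $[n]=\{1,\dots,n\}$. The $i$-th unit vector is $e_i$. Norms of vectors are Euclidean, and norms of matrices and derivatives are the induced operator norms. The norm of the symmetric form $D^jf(x)$ is the largest absolute $j$-th derivative along a unit direction.

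A *box* is a product of closed intervals, possibly unbounded. In particular, $\mathbb R^n$ is a box. We write $C_p$ for constants that depend only on $p$ and may change from line to line. Constants hidden by $O(\cdot)$ also depend only on $p$.

## 3 Background

### 3.1 Literature Review

**Unrelaxable constraints.** Hough and Roberts [3] measure model error only along feasible directions. They show that feasible interpolation then gives the usual trust-region guarantees on any closed convex set with nonempty interior. Roberts [4] extends this to regression and quadratic models. We use their way of measuring error. Both papers assume exact function values.

**Bounded noise.** Gradient estimates under bounded noise are compared in [5], and model-based trust-region methods under such noise are analyzed in [6]. Lower bounds on the tolerable noise appear in [7, 8, 9], and for highly smooth functions in [10]. These proofs use the noise to conceal a random direction, and the final step of our proof follows the same pattern. Nearly orthogonal vectors are used for a similar purpose, with linear models, in [11]. We know of no published result showing that $O(n)$ unrelaxable linear constraints lower the tolerable noise for smooth objectives by a power of $n$.

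**Techniques.** Our sample directions form a volumetric spanner [12], obtained by the exchange argument of [13]. The random weights follow the kernel estimators of Polyak and Tsybakov [14]. The polytope in Section 7 is a relaxation of Sherali–Adams type [15]. Its analysis uses a low-degree test in the style of [16], and the idea from direct-product testing of decoding after conditioning on a local view [17]. Lemma 7.6 is a moment bound of the kind proved in [18].

### 3.2 Trust Regions and the Criticality Measure

Let $\mathcal F$ be closed and convex, and let $x\in\mathcal F$. The feasible steps within the trust region are

$$\mathcal K(x,\Delta)=\{s\mid x+s\in\mathcal F,\ \|s\|\le\Delta\}.$$

The criticality measure and the error of a model gradient $g$ are

$$\chi_\Delta(x)=\max_{s\in\mathcal K(x,\Delta)}\frac{-\nabla f(x)^Ts}{\Delta},\qquad \operatorname{err}_\Delta(g)=\max_{s\in\mathcal K(x,\Delta)}\frac{|(g-\nabla f(x))^Ts|}{\Delta}.$$

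Without constraints, these are $\|\nabla f(x)\|$ and $\|g-\nabla f(x)\|$. By convexity of $\mathcal F$, both are nonincreasing in $\Delta$. The measure used in [3, 4] is $\chi_1$.

### 3.3 Two Probabilistic Inequalities

**Efron–Stein inequality** [19, Theorem 3.1]. Let $R$ have $s$ independent components, and let $R^{(i)}$ be obtained by resampling the $i$-th. For a vector-valued function $\Phi$,

$$\mathbb E\|\Phi(R)\|^2-\|\mathbb E\Phi(R)\|^2\le\frac12\sum_{i=1}^s\mathbb E\|\Phi(R)-\Phi(R^{(i)})\|^2. \tag{2}$$

**Rosenthal inequality** [20]. For $\ell\ge2$ there is a constant $C_\ell$ such that independent mean-zero vectors $Y_i$ in a Hilbert space satisfy

$$\mathbb E\Big\|\sum_iY_i\Big\|^\ell\le C_\ell\Big[\Big(\sum_i\mathbb E\|Y_i\|^2\Big)^{\ell/2}+\sum_i\mathbb E\|Y_i\|^\ell\Big]. \tag{3}$$

## 4 Linear Constraints

Fix an integer $p\ge1$. The Lipschitz Hessian assumed in [1] corresponds to $p=2$.

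**Assumption 4.1** *The function $f$ is $p$ times continuously differentiable on $\mathbb R^n$, and $D^pf$ is Lipschitz with constant $L>0$.*

**Assumption 4.2** *An evaluation at $x$ returns $\tilde f(x)$, where $\tilde f$ is an arbitrary fixed function with $|\tilde f-f|\le\delta$.*

**Assumption 4.3** *The gradient of $f$ is Lipschitz with constant $L_1>0$. A point $x^{(0)}\in\mathcal F$ and a number $\Gamma>0$ are given with $f(x^{(0)})-\inf_{\mathcal F}f\le\Gamma$.*

A *method* knows $\mathcal F$ and these constants, may be adaptive and randomized, and returns a point $\hat x\in\mathcal F$. It is *feasible* if it evaluates $\tilde f$ only in $\mathcal F$. We count evaluations and place no limit on other computation. Define

$$\alpha_p=\frac12+\frac1{4p}.$$

**Theorem 4.1** *There is a constant $c_p>0$ with the following property. Let $\mathcal F$ be closed and convex, let Assumptions 4.1–4.3 hold, and let $0<\zeta\le L\Delta^p$. If*

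$$\delta\le c_p\,n^{-\alpha_p}\zeta^{1+1/p}L^{-1/p}, \tag{4}$$

*then Algorithm 1 below is feasible, returns $\hat x$ with $\mathbb E\chi_\Delta(\hat x)\le\zeta$, and uses*

$$O\Big(n^3\Big(1+\frac{L_1\Gamma}{\zeta^2}+\frac{\Gamma}{\Delta\zeta}\Big)\Big)$$

*evaluations. If $\mathcal F$ is a box, a feasible variant achieves the same with $1/2$ in place of $\alpha_p$. The exponent $1/2$ also suffices for every closed convex $\mathcal F$ when infeasible evaluations are allowed.*

**Theorem 4.2** *Let $\alpha=\min\{\alpha_p,2/3\}$. There is a constant $\kappa_p\in(0,1)$ such that the following holds for all $\epsilon,K>0$, all $n\ge n_0(p,\epsilon,K)$, and all $L,\Delta>0$.*

*There is a region $\mathcal F=\{x\in\mathbb R^n\mid Ax\le b\}$, where $b>0$ and $A$ is an $n\times n$ matrix with condition number at most $2n^{3/2}$, and there is a finite family of instances $(f,\tilde f)$, with these properties.*

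1. *Each instance satisfies Assumptions 4.1–4.3 with*
$$\delta=n^{-\alpha+\epsilon}L\Delta^{p+1},\qquad L_1=L\Delta^{p-1},\qquad \Gamma=L\Delta^{p+1},\qquad x^{(0)}=0.$$
*Each objective is strongly convex, with $\frac13L_1I\preceq\nabla^2f\preceq\frac23L_1I$ on $\mathbb R^n$.*
2. *For every feasible method using at most $n^K$ evaluations, there is an instance on which, with probability at least $1-1/n$,*
$$\chi_\Delta(\hat x)\ge\kappa_pL\Delta^p\qquad\text{and}\qquad f(\hat x)-\min_{\mathcal F}f\ge\kappa_pL\Delta^{p+1}.$$

The method in Theorem 4.2 may evaluate any feasible point, including points outside the trust region.

To compare the theorems, take $\zeta=\kappa_pL\Delta^p/2$ and the values of $L_1$ and $\Gamma$ above. By Theorem 4.1, $O(n^3)$ feasible evaluations reach this target under noise of order $n^{-\alpha_p}L\Delta^{p+1}$. For $p\ge2$ we have $\alpha=\alpha_p$, which gives the following.

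**Corollary 4.3** *Let $p\ge2$. The exponent $\alpha_p$ in (4) cannot be decreased for any feasible method whose number of evaluations is polynomial in $n$, $L_1\Gamma/\zeta^2$ and $\Gamma/(\Delta\zeta)$. This remains true for strongly convex objectives and regions defined by $n$ linearly independent inequalities.*

## 5 Algorithm Template

Let $C_*\ge1$ be the constant in Theorem 6.1 below.

**Algorithm 1: Feasible Method for Noisy Objectives**

**Step 0 (Initialization)** Set $k=0$ and

$$\Delta'=\Big(\frac{\zeta}{8C_*L}\Big)^{1/p},\qquad \theta=\min\Big\{1,\frac{\zeta}{2L_1\Delta}\Big\},\qquad T=\Big\lceil\frac{4\Gamma}{\theta\Delta\zeta}\Big\rceil.$$

**Step 1 (Construct the Model)** Compute $g^{(k)}$ by calling Algorithm 2 at $x^{(k)}$ with radius $\Delta'$.

**Step 2 (Solve the Subproblem)** Let $s^{(k)}$ minimize $(g^{(k)})^Ts$ over $\mathcal K(x^{(k)},\Delta)$.

**Step 3 (Update)** Set $x^{(k+1)}=x^{(k)}+\theta s^{(k)}$ and $k\leftarrow k+1$. If $k<T$, go to Step 1. Otherwise, return one of $x^{(0)},\dots,x^{(T-1)}$ uniformly at random.

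We describe the model construction after shifting and scaling, so that the current point is $0$, the radius is $1$, and $L=1$. Write $\mathcal K=\mathcal K(0,1)$. By working in the span of $\mathcal K$, we may assume that this span is $\mathbb R^n$. If $\mathcal K=\{0\}$, we return $g=0$.

Let $z$ be uniform on $\{0,1/p,\dots,1\}$. By Lagrange interpolation, there is a function $w$ on this set with $\mathbb E[w(z)\phi(z)]=\phi'(0)$ for every polynomial $\phi$ of degree at most $p$. In particular, $\mathbb Ew(z)=0$. Define

$$h(y)=\mathbb E[w(z)f(zy)],\qquad \tilde h(y)=\mathbb E[w(z)\tilde f(zy)].$$

For $y\in\mathcal K$, computing $\tilde h(y)$ takes $p+1$ feasible evaluations.

**Algorithm 2: Model Construction**

**Step 0 (Choose Directions)** Choose $a_1,\dots,a_{2n}\in\mathcal K$ to maximize $\det W$, where $V=[a_1\cdots a_{2n}]$ and $W=VV^T$. Set $r=\lceil n^{1/(2p)}\rceil$.

**Step 1 (Fit a Preliminary Model)** Set $g_0=W^{-1}V\,(\tilde h(a_j))_{j\in[2n]}$.

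**Step 2 (Sample)** Draw $J_1,\dots,J_r$ uniformly from $[2n]$ and copies $z_1,\dots,z_r$ of $z$, all independently. Set

$$y=\frac1r\sum_{i=1}^rz_ia_{J_i},\qquad S=2n\sum_{i=1}^rw(z_i)e_{J_i}.$$

Let $\bar S$ be the average of $n^3$ independent copies of $(\tilde h(y)-g_0^Ty)S$.

**Step 3 (Correct the Model)** Return $g=g_0+W^{-1}V\bar S$.

Each $y$ is a convex combination of points of $\mathcal K$, so all sample points are feasible.

## 6 Convergence Analysis

### 6.1 Model Accuracy

**Theorem 6.1** *There is a constant $C_*\ge1$, depending only on $p$, with the following property. Under Assumptions 4.1 and 4.2, for any closed convex $\mathcal F$, any $x\in\mathcal F$ and any $\Delta>0$, Algorithm 2 uses $O(n^3)$ feasible evaluations and satisfies*

$$\mathbb E\operatorname{err}_\Delta(g)\le C_*\big(L\Delta^p+n^{\alpha_p}\delta/\Delta\big).$$

*If $\mathcal F$ is a box, a feasible variant satisfies this with $1/2$ in place of $\alpha_p$.*

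**Proof:** We use the scaled problem. Subtracting the Taylor polynomial of degree $p$ from $f$ shows that, on $\mathcal K$,

$$|h(y)-\nabla f(0)^Ty|\le C_p\|y\|^2,\qquad\|\nabla h(y)-\nabla f(0)\|\le C_p,\qquad|\tilde h-h|\le C_p\delta. \tag{5}$$

It also shows that $\nabla h$ and $D^ph$ are $C_p$-Lipschitz on $\mathcal K$.

*The directions.* Let $s\in\mathcal K$. Adding $s$ to the directions gives $W'=W+ss^T$ and multiplies the determinant by $1+s^TW^{-1}s$. The numbers $a^T(W')^{-1}a$ sum to $n$ over the $2n+1$ directions, so one of them is at most $1/2$. Removing that direction multiplies the determinant by at least $1/2$. Maximality therefore gives $s^TW^{-1}s\le1$, that is, $\|V^TW^{-1}s\|\le1$.

Put $\hat b=V^Tg_0+\bar S$, so that $g=W^{-1}V\hat b$. For any vector $\bar g$, it follows that

$$\operatorname{err}_1(g)\le\|\bar g-\nabla f(0)\|+\|\hat b-V^T\bar g\|. \tag{6}$$

*The mean.* Let $y'=\frac1r\sum_{i\ge2}z_ia_{J_i}$ and $\bar g=\mathbb E\nabla h(y')$. By (5), the first term in (6) is at most $C_p$. Taylor expansion in $z$ gives

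$$\mathbb E[S_jh(y)]=r\,\mathbb E\big[w(z)\,h(y'+za_j/r)\big]=a_j^T\bar g+O(r^{-p}).$$

The same calculation is exact for the linear function $g_0^Ty$, so $\mathbb E\hat b=\mathbb E[\tilde h(y)S]$.

Since $\mathbb Ew(z)=0$, we have $\mathbb E[SS^T]=2nr\,\mathbb E[w(z)^2]\,I$. The Cauchy–Schwarz inequality then gives $\|\mathbb E[(\tilde h-h)(y)S]\|\le C_p\delta\sqrt{nr}$. Hence

$$\|\mathbb E\hat b-V^T\bar g\|\le C_p\big(\sqrt n\,r^{-p}+\delta\sqrt{nr}\big)\le C_p(1+n^{\alpha_p}\delta).$$

*The variance.* The matrix $V^TW^{-1}V$ is an orthogonal projector, so (5) gives $\|V^T(g_0-\nabla f(0))\|^2\le C_pn(1+\delta)^2$. By Jensen's inequality and (5),

$$\mathbb E(\tilde h(y)-g_0^Ty)^2\le C_p(1+\delta)^2.$$

Also $\|S\|^2\le C_pn^2r^2\le C_pn^3$. Thus $\mathbb E\|\hat b-\mathbb E\hat b\|\le C_p(1+\delta)$, and the first claim follows from (6).

*Boxes.* Discard any fixed coordinates. Let $l_ie_i$ be a longest feasible step along coordinate $i$, of either sign, with $|l_i|\le n^{-1/2}$. Run Steps 1–3 with

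$$V=\operatorname{diag}(l_i),\qquad y=\sum_{i=1}^nz_il_ie_i,\qquad S=(w(z_i))_{i\in[n]}.$$

For $s\in\mathcal K$ and each $i$, either $|s_i|\le|l_i|$ or $|l_i|=n^{-1/2}$. So $\|V^{-1}s\|^2\le2n$, and (6) holds with its last term multiplied by $\sqrt{2n}$.

Take $\bar g=\mathbb E\nabla h(y)$. Since $\nabla h$ is $C_p$-Lipschitz, $\mathbb E[S_ih(y)]=l_i\bar g_i+O(1/n)$. Since $\mathbb E[SS^T]\preceq C_pI$, we obtain

$$\|\mathbb E\hat b-V^T\bar g\|\le C_p(n^{-1/2}+\delta).$$

Finally, (5) gives $|\tilde h(y)-g_0^Ty|\le C_p(1+n\delta)$, and $\|S\|^2\le C_pn$. Therefore $\mathbb E\|\hat b-\mathbb E\hat b\|\le C_p(1/n+\delta)$. The total expected error is at most $C_p(1+\sqrt n\,\delta)$. □

### 6.2 Proof of Theorem 4.1

Take $c_p=(8C_*)^{-1-1/p}$. Since $\Delta'\le\Delta$, Theorem 6.1 and (4) give

$$\mathbb E\operatorname{err}_\Delta(g^{(k)})\le\mathbb E\operatorname{err}_{\Delta'}(g^{(k)})\le\zeta/4.$$

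By Step 2 and Assumption 4.3,

$$f(x^{(k+1)})\le f(x^{(k)})-\theta\Delta\big(\chi_\Delta(x^{(k)})-2\operatorname{err}_\Delta(g^{(k)})\big)+\tfrac12L_1\theta^2\Delta^2.$$

Summing and taking expectations yields

$$\mathbb E\chi_\Delta(\hat x)\le\frac\zeta2+\frac{L_1\theta\Delta}2+\frac{\Gamma}{\theta\Delta T}\le\zeta.$$

The number of evaluations is $O(n^3T)$. For a box, use the variant in Theorem 6.1. If infeasible evaluations are allowed, use that variant with the box $\mathbb R^n$ in Step 1. □

## 7 A Hard Feasible Region

We construct a polytope with few variables and many nearly orthogonal vertices, one of which will indicate the descent direction. After a linear projection, every point of the polytope is a mixture of these vertices plus a short residual. A smooth term in the objective cancels the information carried by the mixture, and the noise conceals the information carried by the residual. A change of variables then removes the equality constraints.

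### 7.1 Construction

By scaling, we may take $L=\Delta=1$. Set $D=\max\{2,2p-1\}$, so that

$$\alpha=\frac{D+2}{2(D+1)}.$$

We prove Theorem 4.2 with $4\epsilon$ in place of $\epsilon$, and we may assume that $\epsilon\le1/(4D+4)$.

Fix an even integer $\ell$ with $\epsilon\ell\ge2K+6$. For a positive integer $d_0$, set

$$t=(d_0+1)^2,\qquad d=\ell(d_0+1),\qquad E=(D+1)t+Dd+3D+2.$$

Choose $d_0$ so large that $E\le(1+\epsilon)(D+1)t$. Given $n$, use Bertrand's postulate to choose a prime $q\in[\frac12n^{1/E},n^{1/E}]$. Define

$$\nu=q^{(D+1)t},\qquad\eta=\frac{Dd}{q-1},\qquad\tau=\nu^\epsilon q^{-t},\qquad\gamma=\nu^{-1/2+\epsilon}.$$

Then

$$\nu\le n\le2^E\nu^{1+\epsilon},\qquad\tau\le1,\qquad\gamma\le\tau^p. \tag{7}$$

In this section, $C$ denotes constants that may depend on $p,\epsilon,K$ but not on $n$. We assume throughout that $n$ is sufficiently large. In particular, $\eta\le1/2$, and $\tau$ exceeds any fixed multiple of $\eta^t$.

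**The code.** Let $X=\mathbb F_q^D$. Let $\mathcal C$ be the space of polynomial functions $u:X\to\mathbb F_q$ of degree at most $d$ in each variable. Its elements are *codewords*, and there are $M=q^{(d+1)^D}$ of them. On any line, a codeword has degree at most $Dd$. On an axis-parallel line, it has degree at most $d$.

Call a tuple $R\in X^t$ *good* if polynomials of degree at most $d_0$ in each variable can take arbitrary values on its $t$ entries. Good tuples have distinct entries.

**Lemma 7.1** *A uniform tuple is good with probability at least $1-C/q$. The values of a uniform codeword on the union of any $\ell$ good tuples are independent and uniform.*

**Proof:** Since $t\le(d_0+1)^D$, for each $i\le t$ some nonzero polynomial of individual degrees at most $d_0$ vanishes on the first $i-1$ entries. It vanishes at the $i$-th with probability at most $Dd_0/q$. If this never happens, the resulting triangular system shows that the tuple is good.

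Let $R=(r_1,\dots,r_t)$ be good, with Lagrange polynomials $l_1,\dots,l_t$, and let $z\in X$. We find a polynomial of individual degrees at most $d_0+1$ that vanishes on $R\setminus\{z\}$ but not at $z$.

- If $z=r_i$, take $l_i$.
- If all the $l_i$ vanish at $z$, take $1-\sum_il_i$.
- Otherwise, choose $i$ with $l_i(z)\ne0$, and multiply $l_i$ by an affine function vanishing at $r_i$ but not at $z$.

The product of these polynomials over $\ell$ good tuples is a codeword that vanishes on their union except at $z$. So the linear evaluation map on the union is onto. □

**Local measures.** A *local measure of order $s$* assigns a nonnegative measure $\mu_S$ on the restricted code $\mathcal C|_S$ to each set $S$ contained in the union of one line and $s$ points. We require $\mu_{S'}$ to be the marginal of $\mu_S$ whenever $S'\subseteq S$. The common total mass $|\mu|$ must be at most $1$. Every codeword $u$ defines a local measure $\mu^u$ consisting of point masses.

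We write $\mu\{\cdots\}$ for the mass of an event concerning the values of a formal codeword $U$ on such a set. Events for a product $\mu\otimes\mu'$ concern two formal codewords $U$ and $U'$.

A *label* of length $j$ is a pair $\beta=(R,a)\in X^j\times\mathbb F_q^j$, which we identify with the event $U(R)=a$. If $\mu$ has order $s\ge j$, then its restriction $\mu|\beta$ to this event, without renormalization, is a local measure of order $s-j$.

**The polytope.** Let $\mathcal P$ be the set of local measures of order $t+1$ and mass $1$. As variables, use the masses $\mu_S(a)$, where $S$ is the union of a line and $t+1$ points. The number of variables is at most

$$q^{2D}\cdot q^{D(t+1)}\cdot q^{Dd+1}\cdot q^{t+1}=q^E\le n.$$

Add variables fixed at $1$ until there are exactly $n$. Consistency and normalization are linear equations, so

$$\mathcal P=\mathbb R^n_+\cap\mathcal A$$

for an affine subspace $\mathcal A$. The uniform distribution on $\mathcal C$ defines a point $\bar\mu\in\mathcal P$. Each $\bar\mu_S$ is uniform on $\mathcal C|_S$, so every coordinate of $\bar\mu$ is at least $1/n$.

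**Tables of marginals.** Let $\mathcal H_s$ be the space of real functions on labels of length $s$, with

$$\langle y,y'\rangle=\mathbb E_R\sum_ay(R,a)\,y'(R,a).$$

Here and below, expectations over tuples and points are uniform. A local measure of order at least $s$ defines $y_s(\mu)\in\mathcal H_s$ by $y_s(\mu)(R,a)=\mu\{U(R)=a\}$. The vector $v_u^s=y_s(\mu^u)$ has norm $1$.

### 7.2 Geometry of the Polytope

**Lemma 7.2** *Let $\mu$ and $\mu'$ be local measures of order at least $s-1$. For every $z\in X$,*

$$\mathbb E_{R\in X^s}(\mu\otimes\mu')\{U(z)\ne U'(z),\ U(R)=U'(R)\}\le\eta^s|\mu||\mu'|.$$

*In particular, $0\le\langle v_u^s,v_{u'}^s\rangle\le\eta^s$ for distinct codewords $u$ and $u'$.*

**Proof:** The case $s=0$ is trivial. Otherwise, fix the first $s-1$ entries of $R$. If the last entry is $z$, the event is empty. The other points are partitioned by the $(q^D-1)/(q-1)$ lines through $z$. On each line, two codewords that differ at $z$ agree in at most $Dd$ points. Apply this under the measures for that line and the fixed entries. Averaging over the last entry then gives at most $\eta$ times the mass of the event with that entry omitted. The result follows by induction. □

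The next lemma shows that a local measure with nearly deterministic values is close to one codeword.

**Lemma 7.3** *Let $\kappa_0=1+(d+2)^D$. Every local measure $\mu$ satisfies*

$$|\mu|\,\min_{u\in\mathcal C}\mathbb E_z\,\mu\{U(z)\ne u(z)\}\le\kappa_0\,\mathbb E_z(\mu\otimes\mu)\{U(z)\ne U'(z)\}.$$

**Proof:** By homogeneity, assume $|\mu|=1$. Let $\vartheta$ be the expectation on the right. Let $g(z)$ be a most likely value of $U(z)$, and put $e(z)=\mu\{U(z)\ne g(z)\}$. The probability that two independent draws agree is at most the largest point mass, so $\mathbb E_ze(z)\le\vartheta$.

Independently choose uniform $(d+1)$-element sets $B_1,\dots,B_D\subseteq\mathbb F_q$ and a uniform point $z$. Let $u\in\mathcal C$ interpolate $g$ on $\prod_iB_i$. The larger grid $\prod_i(B_i\cup\{z_i\})$ can be listed, with possible repetitions, as $(d+2)^D$ uniformly distributed points. So the sum of $e$ over this grid is less than $1$, except with probability at most $(d+2)^D\vartheta$.

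Suppose that the sum is less than $1$. On each axis-parallel line, a union bound shows that some codeword agrees with $g$ at all grid points of the line. Thus $g-u$ has degree at most $d$ along every axis-parallel line of the grid. It vanishes on $\prod_iB_i$, so extending one coordinate at a time gives $g(z)=u(z)$.

For some choice of the $B_i$, therefore, $u$ differs from $g$ on a fraction at most $(d+2)^D\vartheta$ of $X$. Adding $\mathbb E_ze(z)$ completes the proof. □

**Theorem 7.4** *Let $0\le s\le t$, and let $\mu$ be a local measure of order $s+1$. There are weights $\pi_u\ge0$ with $\sum_u\pi_u\le1$ such that*

$$\Big\|y_s(\mu)-\sum_{u\in\mathcal C}\pi_uv_u^s\Big\|^2\le C\eta^s.$$

**Proof:** For a label $\beta$ of length $s$ or $s+1$, define

$$w_\beta=\mu\{\beta\},\qquad e_\beta(u)=\mathbb E_z\,\mu\{\beta,\ U(z)\ne u(z)\},\qquad e_\beta=\min_ue_\beta(u).$$

Say that $\beta$ *decodes to* $u$ if $e_\beta(u)<w_\beta/4$.

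Distinct codewords satisfy $e_\beta(u)+e_\beta(u')\ge(1-\eta)w_\beta$. So a label decodes to at most one codeword, which then attains $e_\beta$. Moreover, if $\beta=(R,a)$ decodes to $u$, then $u(R)=a$. Otherwise, Lemma 7.2 applied to $\mu|\beta$ and $\mu^u$, at an entry where $u(R)$ and $a$ differ, would give $e_\beta(u)\ge(1-\eta)w_\beta$.

For a tuple $R$ of length $s$ or $s+1$, define $\Phi(R)\in\mathbb R^{\mathcal C}$ as follows. Its $u$-th entry is the weight of the label $(R,u(R))$ if that label decodes to $u$, and is $0$ otherwise. Distinct nonzero entries come from distinct labels, so $\|\Phi(R)\|_1\le1$. Also, $\Phi(R)$ does not depend on the order of the entries of $R$.

From now on, $R$ has length $s$. Put $c=\|y_s(\mu)\|^2$. Splitting a label cannot increase the sum of squared weights, so

$$\mathbb E\|\Phi(R)\|^2\le c,\qquad\mathbb E\|\Phi(R,z)\|^2\le c. \tag{8}$$

Apply Lemma 7.3 to each $\mu|\beta$, sum over labels, and use Lemma 7.2. This gives

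$$\mathbb E_R\sum_aw_{(R,a)}e_{(R,a)}\le\kappa_0\eta^s. \tag{9}$$

A label that does not decode has $w_\beta\le4e_\beta$. Hence

$$\mathbb E\|\Phi(R)\|^2\ge c-4\kappa_0\eta^s. \tag{10}$$

Suppose that $\beta=(R,a)$ decodes to $u$. Let $\beta_z$ extend $\beta$ by the condition $U(z)=u(z)$. Then $\mathbb E_zw_{\beta_z}=w_\beta-e_\beta$ and $e_{\beta_z}(u)\le e_\beta$. So $\beta_z$ decodes to $u$ unless $w_{\beta_z}\le4e_\beta$, and therefore

$$\mathbb E_z\Phi(R,z)_u\ge w_\beta-5e_\beta.$$

For labels that do not decode, $w_\beta-5e_\beta\le0$. Multiplying by $w_\beta$, summing, and using (9) yields

$$\mathbb E\langle\Phi(R),\Phi(R,z)\rangle\ge c-5\kappa_0\eta^s.$$

With (8), this gives $\mathbb E\|\Phi(R)-\Phi(R,z)\|^2\le10\kappa_0\eta^s$.

Let $R^{(i)}$ be $R$ with its $i$-th entry $r_i$ replaced by $z$. Since $\Phi(R^{(i)},r_i)=\Phi(R,z)$, we obtain $\mathbb E\|\Phi(R)-\Phi(R^{(i)})\|^2\le40\kappa_0\eta^s$. Set $\pi=\mathbb E\Phi(R)$. By (2) and (10),

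$$c\le\|\pi\|^2+(20s+4)\kappa_0\eta^s.$$

Finally, $\langle y_s(\mu),v_u^s\rangle\ge\pi_u$ by construction, and $\|\sum_u\pi_uv_u^s\|^2\le\|\pi\|^2+\eta^s$ by Lemma 7.2. Expanding the square gives

$$\Big\|y_s(\mu)-\sum_u\pi_uv_u^s\Big\|^2\le c-\|\pi\|^2+\eta^s\le C\eta^s.\qquad\square$$

### 7.3 A Smooth Decomposition

We need weights that depend smoothly on the point. Write $v_u=v_u^t$. For $\omega\in\mathbb R$ and $y\in\mathcal H_t$, define

$$\sigma(\omega)=\tau\log\Big(1+\frac{e^{\omega/\tau-1}}M\Big),\qquad N(y)=\sum_u\sigma(\langle y,v_u\rangle),\qquad\rho(y)=y-\sum_u\sigma(\langle y,v_u\rangle)v_u.$$

The function $\sigma$ is a smooth threshold. It satisfies

$$0<\sigma(\omega)\le(\omega-\tau)^++\tau/M,\qquad\text{and}\qquad|\sigma(\omega)-\omega|\le\tau(1+\log M)\ \text{ if }\omega\ge0. \tag{11}$$

Its derivative is a logistic function, so

$$0<\sigma'\le\min\{1,\sigma/\tau\},\qquad|\sigma^{(j)}|\le C_p\tau^{1-j}\sigma'\quad(1\le j\le p+1). \tag{12}$$

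A *slice* of an element of $\mathcal H_t$ is obtained by fixing the point and the value in some $t-s$ of the $t$ positions. It is an element of $\mathcal H_s$. We allow $s=t$.

**Lemma 7.5** *Let $\mu\in\mathcal P$ and $y=y_t(\mu)$. Then $N(y)\le3$, and every slice of $\rho(y)$ in $\mathcal H_s$ has squared norm at most $C\nu^\epsilon q^{-s}\log q$.*

**Proof:** Put $\omega_u=\langle y,v_u\rangle$, let $I=\{u\mid\omega_u>\tau\}$, and let $k=|I|$. By Theorem 7.4, $y=\sum_u\pi_uv_u+\xi$ with $\|\xi\|^2\le C\eta^t$. Lemma 7.2 gives

$$\sum_{u\in I}\omega_u\le1+k\eta^t+\|\xi\|\big(\sqrt k+k\eta^{t/2}\big)\le2+Ck\eta^t\le2+k\tau.$$

So $\sum_u(\omega_u-\tau)^+\le2$, and (11) gives $N(y)\le3$.

Now fix a label $\beta$ of length $t-s$. The corresponding slice is

$$\rho^\beta=y_s(\mu|\beta)-\sum_u\lambda_uv_u^s,\qquad\lambda_u=\sigma(\omega_u)\,\mathbf 1[u\text{ satisfies }\beta].$$

We claim that

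$$\big|\langle y_s(\mu|\beta),v_u^s\rangle-\omega_u\mathbf 1[u\text{ satisfies }\beta]\big|\le t\eta^s.$$

If $u$ violates $\beta$, this is Lemma 7.2 at a point of violation. If $u$ satisfies $\beta$, both terms are obtained from $\mathbb E_{R\in X^s}\,\mu\{U(R)=u(R)\}$ by requiring agreement at $t-s$ further points. These points are fixed for the first term and random for the second. By Lemma 7.2, either requirement removes mass at most $t\eta^s$, which proves the claim.

Together with (11) and $\|\lambda\|_1\le3$, the claim gives

$$\max_u|\langle\rho^\beta,v_u^s\rangle|\le\Lambda:=(t+3)\eta^s+\tau(1+\log M).$$

Apply Theorem 7.4 to $\mu|\beta$, which has order $s+1$. It gives $\rho^\beta=\sum_u(\pi'_u-\lambda_u)v_u^s+\xi'$, with $\|\pi'-\lambda\|_1\le4$ and $\|\xi'\|^2\le C\eta^s$. Taking the inner product with $\rho^\beta$ yields

$$\|\rho^\beta\|^2\le4\Lambda+\|\rho^\beta\|\|\xi'\|.$$

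Hence $\|\rho^\beta\|^2\le8\Lambda+\|\xi'\|^2\le C\nu^\epsilon q^{-s}\log q$. □

### 7.4 Concealing the Descent Direction

For $u\in\mathcal C$, define $G_u\in\mathcal H_t$ by

$$G_u(R,a)=\mathbf 1[R\text{ is good}]\prod_{i=1}^t\Big(\mathbf 1[u(r_i)=a_i]-\frac1q\Big).$$

Put $\bar y=y_t(\bar\mu)$. By Lemma 7.1,

$$\|G_u\|\le1,\qquad\langle G_u,\bar y\rangle=0,\qquad\langle G_u,v_u\rangle\ge1-C/q. \tag{13}$$

**Lemma 7.6** *Let $\rho\in\mathcal H_t$, and suppose that its slices in $\mathcal H_s$ have norm at most $\Lambda_s$ for $0\le s\le t$. Put*

$$\Lambda=\max_s\ q^{-D(t-s)-(D+1)s/2}\Lambda_s.$$

*For a uniform codeword $u$, we have $\Pr\big[|\langle G_u,\rho\rangle|>\nu^\epsilon\Lambda\big]\le C\nu^{1-\epsilon\ell}$.*

**Proof:** Let $Z=\langle G_u,\rho\rangle$. By Markov's inequality, it suffices to show that $\mathbb EZ^\ell\le C\nu\Lambda^\ell$. Each term in the expansion of $Z^\ell$ involves $\ell$ good tuples. By Lemma 7.1, we may compute this moment as if all values $u(r)$, $r\in X$, were independent and uniform.

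Color the points of $X$ independently and uniformly with $t$ colors. Let $Z'$ retain the terms of $Z$ in which $r_i$ has color $i$ for every $i$. Then $Z$ is $t^t$ times the average of $Z'$ over colorings. So it suffices to bound the moment of $Z'$ for a fixed coloring. We have

$$Z'=\sum_{R,a}c(R,a)\prod_{i=1}^t\Big(\mathbf 1[u(r_i)=a_i]-\frac1q\Big),\qquad|c|\le q^{-Dt}|\rho|,$$

and different positions now involve independent variables.

For such a sum, even with coefficients in a Hilbert space,

$$\mathbb E\|Z'\|^\ell\le C\sum_{J\subseteq[t]}\ \sum_{(r_i,a_i)_{i\in J}}\Big(q^{-(t-|J|)}\sum_{(r_i,a_i)_{i\notin J}}\|c(R,a)\|^2\Big)^{\ell/2}. \tag{14}$$

We prove (14) by induction on $t$, the case $t=0$ being trivial. Condition on the variables in the first $t-1$ positions, and let $Z_{r,a}$ be the coefficient of $\mathbf 1[u(r)=a]-1/q$ in the last position. By (3), the conditional moment is at most

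$$C\Big[\Big(q^{-1}\sum_{r,a}\|Z_{r,a}\|^2\Big)^{\ell/2}+\sum_{r,a}\|Z_{r,a}\|^\ell\Big].$$

Apply the induction hypothesis to the vector $(Z_{r,a})_{r,a}$ for the first term, and to each $Z_{r,a}$ for the second. This proves (14).

With $s=t-|J|$, each expression in parentheses in (14) is at most $q^{-s}q^{-2Dt}q^{Ds}\Lambda_s^2\le\Lambda^2$. There are at most $2^t\nu$ such expressions. □

Fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,3]$ and $0$ on $[4,\infty)$. Set $\gamma_{uu'}=\langle G_u,v_{u'}\rangle$ if this number has absolute value at most $\gamma$, and $\gamma_{uu'}=0$ otherwise. Define

$$Q_u(y)=\psi(N(y))\sum_{u'}\gamma_{uu'}\,\sigma(\langle y,v_{u'}\rangle),\qquad H_u(y)=\langle G_u,y\rangle-Q_u(y).$$

**Lemma 7.7** *Let $\delta_0=2\nu^{-\alpha+2\epsilon}$.*

1. *On all of $\mathcal H_t$, we have $|Q_u|\le4\gamma$ and $\|D^jQ_u\|\le C_p$ for $1\le j\le p+1$.*
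2. *For each fixed $\mu\in\mathcal P$ and a uniform codeword $u$,*
$$\Pr\big[|H_u(y_t(\mu))|>\delta_0\big]\le C\nu^{2-\epsilon\ell}.$$

**Proof:** *Part 1.* The function $Q_u$ vanishes where $N>4$, so consider a point $y$ with $N(y)\le4$. The bound $|Q_u|\le4\gamma$ is immediate.

Write $\sigma'_{u'}=\sigma'(\langle y,v_{u'}\rangle)$. By (12), $\sum_{u'}\sigma'_{u'}\le4/\tau$. By Lemma 7.2, the Gram matrix of the vectors $\sqrt{\sigma'_{u'}}\,v_{u'}$ has norm at most $1+4\eta^t/\tau\le5$. Thus every unit vector $h$ satisfies

$$\sum_{u'}\sigma'_{u'}\langle v_{u'},h\rangle^2\le5.$$

Consider any function $F(y)=\sum_{u'}c_{u'}\sigma(\langle y,v_{u'}\rangle)$ with $|c_{u'}|\le1$. By the Cauchy–Schwarz inequality and (12),

$$|F|\le4,\qquad\|DF\|\le\sqrt{20/\tau},\qquad\|D^jF\|\le C_p\tau^{1-j}\quad(2\le j\le p+1).$$

In particular, $\|D^jF\|\le C_p\tau^{1/2-j}$ for $1\le j\le p+1$.

Now $Q_u=\gamma\,\psi(N)F$, where both $N$ and $F$ have this form. Each term in the $j$-th derivative of $\psi(N)F$ is a bounded factor times a product of derivatives of $N$ and $F$ whose orders sum to $j$. A product of two or more derivatives is at most $C_p\tau^{1-j}$. A single derivative is at most $C_p\tau^{-p}$. Hence $\|D^jQ_u\|\le C_p\gamma\tau^{-p}\le C_p$ by (7).

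*Part 2.* Let $y=y_t(\mu)$. Lemma 7.5 gives $\psi(N(y))=1$, so

$$H_u(y)=\langle G_u,\rho(y)\rangle+\sum_{u'}\big(\langle G_u,v_{u'}\rangle-\gamma_{uu'}\big)\sigma(\langle y,v_{u'}\rangle). \tag{15}$$

Apply Lemma 7.6 to $\rho(y)$, using Lemma 7.5. Since $D\ge2$,

$$\Lambda\le C\nu^{\epsilon/2}\sqrt{\log q}\ \max_sq^{-D(t-s)-(D+2)s/2}\le\nu^\epsilon q^{-(D+2)t/2}=\nu^{-\alpha+\epsilon}.$$

So the first term in (15) exceeds $\delta_0/2$ in absolute value with probability at most $C\nu^{1-\epsilon\ell}$.

Every slice of $v_{u'}$ has norm at most $1$. So Lemma 7.6 applies to $v_{u'}$ with $\Lambda=\nu^{-1/2}$, and

$$\Pr\big[\gamma_{uu'}\ne\langle G_u,v_{u'}\rangle\big]\le C\nu^{1-\epsilon\ell}.$$

Since $N(y)\le3$, the sum in (15) has expected absolute value at most $C\nu^{1-\epsilon\ell}$. As $\delta_0/2\ge1/\nu$, Markov's inequality completes the proof. □

### 7.5 Proof of Theorem 4.2

**The constraints.** Let $\Pi$ be the orthogonal projector onto the subspace $\mathcal A-\bar\mu$. For each tuple $R\in X^t$, fix one of the sets $S$ indexing the variables that contains it. Taking the marginal on $R$ from that set defines a linear map $Y:\mathbb R^n\to\mathcal H_t$. It agrees with $y_t$ on $\mathcal P$, and $\|Y\xi\|\le\|\xi\|_1\le\sqrt n\|\xi\|$.

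Let $B$ be the positive definite matrix with

$$\|B\xi\|^2=\|Y\Pi\xi\|^2+\frac1n\|\Pi\xi\|^2+4n^2\|(I-\Pi)\xi\|^2. \tag{16}$$

Its eigenvalues lie between $n^{-1/2}$ and $2n$. Set $A=-B^{-1}$ and $b=\bar\mu$, so that

$$\mathcal F=\{x\mid\bar\mu+B^{-1}x\ge0\}.$$

This region has the required form. The last term in (16) takes the place of the equality constraints, because it puts any substantial violation of them far from the origin.

To make this precise, define

$$\mu(x)=\bar\mu+\tfrac12\Pi B^{-1}x,\qquad y(x)=Y\mu(x).$$

By (16), the linear part of $y(x)$ has norm at most $1/2$. Suppose that $x\in\mathcal F$ and $\|x\|\le2$. Then $\|(I-\Pi)B^{-1}x\|\le1/n$, so every coordinate of $\bar\mu+\Pi B^{-1}x$ is at least $-1/n$. Every coordinate of $\bar\mu$ is at least $1/n$. The average of these two points of $\mathcal A$ is $\mu(x)$, and therefore

$$x\in\mathcal F,\ \|x\|\le2\quad\Longrightarrow\quad\mu(x)\in\mathcal P. \tag{17}$$

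**The objectives.** For $u\in\mathcal C$, define

$$f_u(x)=\tfrac14\|x\|^2-\kappa\,\psi(\|x\|^2)\,H_u(y(x)).$$

By (13) and Lemma 7.7, we can choose $\kappa\in(0,1)$, depending only on $p$, so that the second term and its derivatives up to order $p+1$ have norm at most $1/6$ on $\mathbb R^n$. Then $\frac13I\preceq\nabla^2f_u\preceq\frac23I$, and Assumptions 4.1 and 4.3 hold with $L=L_1=\Gamma=1$.

The point $x_u=B(\mu^u-\bar\mu)$ is feasible, and

$$\|x_u\|^2=\|v_u-\bar y\|^2+\frac1n\|\mu^u-\bar\mu\|^2\le3.$$

For $0\le\theta\le1$, we have $y(\theta x_u)=\bar y+\frac\theta2(v_u-\bar y)$. Take $\theta=\kappa/4$. By (13) and $|Q_u|\le4\gamma$, as $n\to\infty$,

$$\min_{\mathcal F}f_u\le f_u(\theta x_u)\le\frac{3\kappa^2}{64}-\frac{\kappa^2}8+o(1)=-\frac{5\kappa^2}{64}+o(1). \tag{18}$$

**The noise.** Say that $x$ *reveals* $u$ if $|f_u(x)-\frac14\|x\|^2|>\delta_0$. Let $\tilde f_u(x)=f_u(x)$ at such points, and let $\tilde f_u(x)=\frac14\|x\|^2$ elsewhere. By (7),

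$$|\tilde f_u-f_u|\le\delta_0\le Cn^{-\alpha+3\epsilon}\le n^{-\alpha+4\epsilon}.$$

This proves property 1.

A point with $\|x\|>2$ reveals no codeword. By (17) and Lemma 7.7, every other feasible point reveals a uniform codeword with probability at most $C\nu^{2-\epsilon\ell}$.

**The lower bound.** Fix the random choices of a feasible method, and answer its evaluations with $\frac14\|x\|^2$. Its evaluation points and its output $\hat x$ form a list of at most $n^K+1$ feasible points that does not depend on $u$. Since $\nu\ge\sqrt n$ and $\epsilon\ell\ge2K+6$, the probability that one of them reveals $u$ is at most

$$C(n^K+1)\nu^{2-\epsilon\ell}\le1/n.$$

If none does, the method behaves identically on $\tilde f_u$, and $f_u(\hat x)\ge-\delta_0$. With $\kappa_p=\kappa^2/16$, (18) then gives

$$f_u(\hat x)-\min_{\mathcal F}f_u\ge\kappa_p. \tag{19}$$

It remains to bound $\chi=\chi_1(\hat x)$. For $x\in\mathcal F$ at distance $r$ from $\hat x$, strong convexity gives

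$$f_u(\hat x)-f_u(x)\le\chi\max\{1,r\}-\tfrac16r^2\le\max\{\chi,\tfrac32\chi^2\}.$$

Since $\kappa_p<2/3$, (19) forces $\chi\ge\kappa_p$.

Averaging over the random choices of the method, there is a codeword $u$ for which both bounds hold with probability at least $1-1/n$. This proves property 2. For general $L$ and $\Delta$, replace $\mathcal F$ by $\Delta\mathcal F$ and $f_u(x)$ by $L\Delta^{p+1}f_u(x/\Delta)$, and scale $\tilde f_u$ in the same way. □

**Note.** The proof applies unchanged to any closed convex subset of $\mathcal F$ that contains the origin and all the points $x_u$. In particular, the lower bound holds on a simplex and on a parallelepiped.

## 8 Summary

For objectives with a Lipschitz Hessian, the difference between bounds and general linear constraints observed in [1] cannot be removed by any sampling strategy once function values carry bounded noise. With a polynomial budget, bounds allow the noise exponent $1/2$. A system of $n$ linear inequalities can force the exponent $5/8$, and no closed convex set forces more.

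The results have three limitations.

- For $p=1$, they place the exponent for $n$ inequalities between $2/3$ and $3/4$ without determining it.
- For $p\ge2$, the upper and lower bounds agree up to a factor $n^\epsilon$, at accuracies proportional to $L\Delta^p$. We do not claim that (4) is optimal when $\zeta$ is much smaller than $L\Delta^p$.
- We have not optimized the $O(n^3)$ evaluations per model, or the work needed to choose the sample directions.
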